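# How Many Samples Do Tensor Decomposition and Alternating Minimization Need to Solve a Mixture of Many Linear Equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Caramanis and Sanghavi solve a balanced, well-conditioned mixture of $k$ random linear equations in $\mathbb R^p$ from $\tilde O(k^{10}p)$ samples. They use a tensor decomposition followed by logarithmically many steps of alternating minimization, and ask how far the power of $k$ can be lowered. We show that for $p\ge k^4$ the correct power is $4$. More generally, we give a mixture of orthogonal vectors on which the method with $T$ steps needs $\tilde\Omega\big((k^3+k^4T^{-2/3})p\big)$ samples. Hence no number of steps brings the power below $3$. For $T$ up to nearly $k$, the lower bound also holds without resampling.

## 1 Introduction

In the mixed linear equation problem one observes $n$ independent pairs $(y_i,x_i)$ with
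$$y_i=\langle x_i,\beta_{z_i}\rangle,\qquad x_i\sim\mathcal N(0,I_p),\qquad \mathbb P(z_i=j)=\omega_j\quad(j\in[k]).$$
The labels $z_i$ are hidden, and the task is to recover $\beta_1,\dots,\beta_k$ exactly.

The algorithm of [YCS16] computes rough estimates by tensor decomposition and refines them with $T=O(\log n)$ steps of alternating minimization (AltMin). Its guarantee requires $\tilde O(k^{10}p)$ samples, while the experiments there suggest growth like $k^3$. Sharpening the power of $k$ is left as an open problem.

We prove that, for $p\ge k^4$, this algorithm has sample complexity $\tilde\Theta(k^4p)$. The main result is the lower bound
$$n=\tilde\Omega\big((k^3+k^4T^{-2/3})\,p\big),\tag{1}$$
which holds for every $T$. Cubic growth is therefore the best one can hope for, and it would require about $k^{3/2}$ iterations.

The hard instance has equal weights and orthogonal parameters, half of length $1$ and half of length $1/2$. A response from a short model falls among current predictions that are about $1/k$ apart. Once the estimation error is well above $1/k$, the sample usually goes to an unrelated estimate that fits it by accident. Three quantities then govern the short estimates:

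- The tensor step leaves an error $\varepsilon=k\sqrt{p/n}$.
- Positive and negative residuals nearly cancel, so the systematic motion is at most $k^{-2}+k^{-3}\varepsilon^{-2}$ per step.
- A batch of $B$ samples adds a random step of squared length $p/(kB)$.

Below the threshold (1), the accumulated motion is smaller than either the initial error or the accumulated noise. The main work is to prove the cancellation, and to show that the long estimates, which capture the samples, stay in place for the whole run.

### 1.1 Comparison to Prior Art

The closest improvement of [YCS16] is due to Kwon and Caramanis [KC20]. They show that EM converges from relative distance $\tilde\Omega(1/k)$, in place of $1/k^2$. Inserting this radius into the tensor bound of [YCS16] would give $\tilde O(k^8p)$ samples. Kong et al. [KSSKO20] estimate the span of the parameters from $\tilde O(k^2p)$ samples in a related model. Our upper bound combines these two scalings. We know of no earlier lower bound for the two-stage method beyond the $kp$ samples that any method needs.

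For two components, AltMin converges superlinearly [GR20, CPT21]. We find a polynomially slow phase when there are many components. The view of a fresh-batch update as a population update plus orthogonal noise comes from [CPT21]. Our cancellation is analogous to the centroid calculation in high-resolution quantization [GN98], and Lemma 6 is in the spirit of Chen's Poisson approximation [Che75].

Other algorithms dispense with linear independence [LL18, DK20], most recently in polynomial time with a large, unoptimized polynomial [CQW26]. Our lower bound concerns the method of [YCS16], not all efficient algorithms.

### 1.2 Notation and Outline

Throughout, $n$ is the total sample size, assumed larger than a constant, and $\ell=\log n$. The letters $c,C$ denote positive constants. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le\ell^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. We put
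$$K=\ell^{C_*},$$
where $C_*$ is a large constant chosen last. **No implied constant or exponent depends on $C_*$.**

A quantity is *negligible* if it is $O(e^{-c\ell^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment.

Norms are Euclidean or operator norms. $P$ is the projection onto $\mathrm{span}\{\beta_j\}$, and $\phi$ is the standard normal density. For estimates $b_j$, suitably permuted, we put $\delta_j=b_j-\beta_j$ and $d_j=\|\delta_j\|$.

Section 2 recalls the algorithm and Section 3 states the results. Sections 4 and 5 contain the proofs, and Section 6 lists standard tools.

## 2 Algorithm

### 2.1 Tensor Decomposition

Two disjoint sets of $n_1$ and $n_2$ samples give
$$M_2=\frac1{2n_1}\sum_i y_i^2(x_ix_i^\top-I),\qquad M_3=\frac1{6n_2}\sum_i y_i^3\big(x_i^{\otimes3}-\mathcal T(x_i)\big),$$
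where $\mathcal T(x)=\sum_a(x\otimes e_a\otimes e_a+e_a\otimes x\otimes e_a+e_a\otimes e_a\otimes x)$. Their means are $\bar M_2=\sum_j\omega_j\beta_j^{\otimes2}$ and $\bar M_3=\sum_j\omega_j\beta_j^{\otimes3}$ [YCS16, Lemma 1].

Let $U\Sigma U^\top$ be the best rank-$k$ approximation of $M_2$, and let $W=U\Sigma^{-1/2}$. The robust tensor power method (Lemma 7), applied to $M_3(W,W,W)$, returns pairs $(\hat\lambda_j,\hat o_j)$. The initial estimates are $b_j=\hat\lambda_j(W^\top)^\dagger\hat o_j$.

### 2.2 Alternating Minimization

Each of the $T$ steps uses a batch of $B$ samples. A sample receives the label $j$ that minimizes $|y-\langle x,b_j\rangle|$, with ties going to the smallest index. Each $b_j$ is then replaced by the least-squares fit to the samples labeled $j$.

As in [YCS16], every step uses a fresh batch, so $n=n_1+n_2+BT$. In the variant *without resampling*, all steps use the same batch.

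## 3 Theoretical Results

The upper bounds hold under the following condition, and their constants may depend on $\kappa$. It covers the balanced, nearly orthonormal setting in which [YCS16] obtain $\tilde O(k^{10}p)$.

**Condition 1 (Balanced and Well Conditioned).** For a constant $\kappa>0$, we have $\max_j\|\beta_j\|=1$, $\min_j\omega_j\ge\kappa/k$ and $\sigma_{\min}([\beta_1,\dots,\beta_k])\ge\kappa$.

The lower bounds use one instance. It satisfies Condition 1, and also the nearly orthonormal condition of [YCS16] with parameters $(1/2,0)$.

**Condition 2 (Two-Level Instance).** The number $k$ is even, $p\ge k^4$, $\omega_j=1/k$ and $\beta_j=\rho_je_j$. Half of the indices are *long*, with $\rho_j=1$. The others are *short*, with $\rho_j=1/2$.

### 3.1 Analysis of Tensor Decomposition

We call a set of estimates an *$\varepsilon$-start* if, for every $j$,
$$\varepsilon/\ell\le\|(I-P)\delta_j\|\le\ell\varepsilon\qquad\text{and}\qquad\|P\delta_j\|\le K^{-2/5}\varepsilon .$$

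**Theorem 1 (Tensor Decomposition).** *Put $\varepsilon=k\sqrt{p/n_1}$. Each statement holds with probability $1-O(1/n)$.*

*(a) Under Condition 1, if $n_1,n_2\ge K(k^4p+k^7)$, then $\max_jd_j\lesssim K^{-1/2}/k$.*

*(b) Under Condition 2, if $Kk^2p\le n_1\le k^4p$ and $n_2\ge Kk^6$, then the output is an $\varepsilon$-start.*

**Remark 1 (Sample Complexity).** Theorem 1 of [YCS16] asks for $\tilde O(k^6p/\varepsilon^2)$ samples. By part (b), the true rate on the two-level instance is $k^2p/\varepsilon^2$.

### 3.2 Analysis of Alternating Minimization

We first record a local guarantee, the AltMin analogue of the radius in [KC20].

**Theorem 2 (Local Convergence).** *Assume Condition 1, $B\ge Kkp$, and initial error $\max_jd_j\le1/(k\ell^3)$. With probability $1-O(1/n)$, every step halves $\max_jd_j$, and recovery is exact if $T\ge5\ell$.*

The next theorem shows what happens just outside this radius.

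**Theorem 3 (Stagnation).** *Assume Condition 2, $B\ge Kkp$ and $\sqrt K/k\le\varepsilon\le1/\sqrt K$. Run AltMin from an $\varepsilon$-start, and suppose that one of the following holds.*

*(a) Batches are fresh, and $T\le\min\{k^{3/2},(k\varepsilon/\sqrt K)^3\}$.*

*(b) Batches are fresh, and $BT\le K^{-1}\min\{k^3,k^5\varepsilon^4\}\,p$.*

*(c) There is no resampling, $B\ge\max\{k^3,k^2\varepsilon^{-2}\}\,p$, and $T\le\min\{k/\sqrt K,(k\varepsilon/\sqrt K)^3\}$. In this case the start may depend on the batch.*

*Then w.o.p. every short index $j$ has $d_j\ge\varepsilon/(2\ell)$ at all times $t\le T$.*

**Remark 2 (Radius of Fast Convergence).** Part (a) allows very large batches. Taking $\varepsilon=K/k$ shows that the error need not halve at each step from this distance. So the radius $1/k^2$ in Theorem 2 of [YCS16] can be enlarged to $\tilde\Theta(1/k)$ and no further.

### 3.3 Exact Recovery and Overall Guarantee

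**Corollary 1 (Sample Complexity of the Two-Stage Method).** *Each statement holds with probability $1-O(1/n)$.*

*(a) Under Condition 1, recovery is exact if $n_1,n_2\ge K(k^4p+k^7)$, $B\ge Kkp$ and $T\ge5\ell$.*

*(b) Under Condition 2, let $n_1,n_2\ge Kk^2p$ and $B\ge Kkp$. For every $T\ge1$, the method recovers none of the short vectors if*
$$n\le K^{-1}\max\{k^3,\;k^4T^{-2/3}\}\,p.\tag{2}$$

*(c) Statement (b) also holds when every step of AltMin reuses all $n$ samples, provided $n\ge k^3p$ and $T\le k/\sqrt K$.*

The lower limits in (b) cost only logarithmic factors. A guarantee such as Corollary 1 of [YCS16] asserts success for all sample sizes above given thresholds. It needs $B\ge kp$ for the least-squares fits to be defined. Multiplying $B$ by $K$ and raising $n_1,n_2$ to at least $Kk^2p$ shows that the thresholds of any such guarantee must satisfy (1). For $T=\Theta(\log n)$ this matches (a).

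**Remark 3 (What Remains Open).** We do not prove a matching upper bound for polynomially large $T$. If $T$ is unrestricted, the best power of $k$ lies between $3$ and $4$. The experiments on $k$ in [YCS16] use a small fixed dimension and parameters of equal length, which our lower bound does not cover.

## 4 Proofs

### 4.1 Proof of Corollary 1

Part (a) follows from Theorems 1(a) and 2.

In parts (b) and (c) we have $Kk^2p\le n_1\le k^4p/K$ and $n_2\ge Kk^6$. Theorem 1(b) gives an $\varepsilon$-start with $\sqrt K/k\le\varepsilon\le1/\sqrt K$.

If $T\le k^{3/2}$, then (2) gives $(k\varepsilon)^2=k^4p/n_1\ge KT^{2/3}$. So Theorem 3(a) applies, or Theorem 3(c) with $B=n\ge n_1$. If $T>k^{3/2}$, then $BT\le k^3p/K$ and $\varepsilon^2\ge1/k$, so Theorem 3(b) applies. ∎

### 4.2 Proof of Theorem 1

**Whitening.** Let $E=M_2-\bar M_2$. Lemma 8 gives $\|E\|\lesssim\varepsilon/k$ and $\|PEP\|\lesssim\sqrt{k/n_1}$. The nonzero eigenvalues of $\bar M_2$ are at least $c/k$, so $\|W\|\le C\sqrt k$.

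Since $(I-P)U\Sigma=(I-P)EU$, we have $\|(I-P)U\|\lesssim\varepsilon$. Let $A$ be the $k\times k$ matrix with columns $a_j=\sqrt{\omega_j}\,W^\top\beta_j$. Then $AA^\top=I-W^\top EW$, and hence
$$\|A^\top A-I\|\le Ck\big(\|PEP\|+3\|E\|\,\|(I-P)U\|\big)\lesssim k^{3/2}/\sqrt{n_1}+\varepsilon^2.\tag{3}$$

**Error transfer.** Let $\tau$ be the norm of the off-diagonal part of $A^\top A$. By polar decomposition, the matrix with columns $a_j/\|a_j\|$ is within $C\tau$ of an orthogonal matrix with columns $o_j$. Therefore $\bar M_3(W,W,W)=\sum_j\omega_j^{-1/2}a_j^{\otimes3}$ is within $C\tau\sqrt k$ of
$$\sum_j\lambda_jo_j^{\otimes3},\qquad\lambda_j=\omega_j^{-1/2}\|a_j\|^3 .$$

The matrix $U$ is independent of $M_3$. Each of the $k$ matrix slices of $(M_3-\bar M_3)(U,U,U)$ has norm $\tilde O(\sqrt{k/n_2})$, by Lemma 8 and, for the $\mathcal T$ term, Bernstein's inequality. The input of the power method thus differs from $\sum_j\lambda_jo_j^{\otimes3}$ by at most
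$$\vartheta\lesssim\tau\sqrt k+k^{5/2}/\sqrt{n_2}.$$
If $\vartheta\le c\min_j\lambda_j/k$, Lemma 7 gives $\hat\lambda_j\hat o_j=\omega_j^{-1/2}\|a_j\|^2a_j+O(\vartheta)$. Hence
$$b_j=\|a_j\|^2UU^\top\beta_j+O(\vartheta\|W^\dagger\|).$$
The first-order expansion of the spectral projector $UU^\top$, together with (3), now yields
$$\delta_j=(I-P)E\bar M_2^\dagger\beta_j+\tilde O\big(\varepsilon^2+k^{3/2}/\sqrt{n_1}+\vartheta\|W^\dagger\|\big).\tag{4}$$

**Part (a).** By (3), $\tau\lesssim K^{-1/2}k^{-2}$, so $\vartheta\lesssim K^{-1/2}/k$. Also $\lambda_j\ge1/2$, $\|W^\dagger\|\le2$ and $\varepsilon\le K^{-1/2}/k$. The claim follows from (4).

**Part (b).** Here we need a better bound on $\tau$. Split matrices into blocks according to $\mathbb R^k\oplus\mathbb R^{p-k}$. On the circle $|z-\frac5{8k}|=\frac1{2k}$,
$$WW^\top=\frac1{2\pi i}\oint z^{-1}(z-M_2)^{-1}\,dz .$$
The upper left block of the resolvent is
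$$\big(z-(\bar M_2)_{11}-E_{11}-S(z)\big)^{-1},\qquad S(z)=E_{21}^\top(z-E_{22})^{-1}E_{21}.$$
The circle is at distance at least $1/(8k)$ from the spectrum of $\bar M_2$. Comparing with the diagonal part gives
$$\tau\le Ck\Big(\|E_{11}\|+k\max_{z,\,a\ne b}|S_{ab}(z)|\Big).$$

For $a\neq b$, put $g=(z-E_{22})^{-1}E_{21}e_b$. Then $\|g\|\lesssim\varepsilon$ and
$$S_{ab}(z)=\frac1{2n_1}\sum_iy_i^2x_{ia}\;g^\top(I-P)x_i .$$
Because $y_i^2$ does not depend on the sign of $x_{ia}$, these signs are independent of everything else in the sum. Hoeffding's inequality and a fine grid on the circle give $|S_{ab}(z)|\lesssim\varepsilon/\sqrt{n_1}$ uniformly. Hence $\tau\lesssim k^2/\sqrt{n_1}\le K^{-1/2}/k$ and $\vartheta\lesssim(Kk)^{-1/2}$.

On this instance $\lambda_j\ge\sqrt k/2$ and $\|W^\dagger\|\le2/\sqrt k$. So (4) holds, with remainder $\tilde O(\varepsilon/\sqrt K)$. Its main term is $(k/\rho_j)E_{21}e_j$. Given the labels and the first $k$ coordinates of the samples, this is a spherical Gaussian vector in $\mathbb R^{p-k}$. Its variance per coordinate is of order $k^2/n_1$ w.o.p., so its norm lies in $[c\varepsilon,C\varepsilon]$. ∎

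### 4.3 Proof of Theorem 2

We follow the argument of [YCS16], using their Lemma 6: if $\|v\|<\|u\|$, then $\mathbb P(|\langle x,u\rangle|\le|\langle x,v\rangle|)\le\|v\|/\|u\|$. Put $d=\max_jd_j$. A sample receives any given wrong label with probability at most $Cd$.

By Cauchy–Schwarz, a sample of model $j$ has $\mathbb E[xx^\top\mathbf 1\{\text{label }j\}]\succeq(1-C\sqrt{kd})I$. By Lemma 8, the Gram matrix of cluster $j$ is then at least $(cB/k)I$ w.o.p.

The cluster contains at most $CBd+\ell^2$ samples of other models. One from model $m$ satisfies
$$|y-\langle x,\beta_j\rangle|\le|\langle x,\delta_m\rangle|+|\langle x,\delta_j\rangle|\le2\ell d .$$
The new squared error is therefore at most $C\ell^2d^2(kd+k\ell^2/B)\le d^2/4$.

Before the last step, $d\le n^{-3}$. All labels in that step are then correct with probability $1-O(1/n)$, and the fits are exact. ∎

### 4.4 Proof of Theorem 3

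Put $\eta=K^{-1/3}$. The hypotheses imply $k\ge K=\eta^{-3}$. Call a configuration of estimates *regular* if
$$d_j\le\eta\ \text{ for all }j,\qquad d_j\ge\frac1{\eta k}\ \text{ and }\ \|P\delta_j\|\le\eta d_j\ \text{ for short }j .$$
An $\varepsilon$-start is regular. Let $d_L$ be the largest error of a long estimate.

For a new sample, let $\mathbf 1_j$ indicate that it receives label $j$, and let $r_j=y-\langle x,b_j\rangle$. Define
$$G_j=k\,\mathbb E[xx^\top\mathbf 1_j],\qquad h_j=k\,\mathbb E[x\,r_j\mathbf 1_j],\qquad R_j=k\,\mathbb E[r_j^2\mathbf 1_j].$$
With infinitely many samples, $b_j$ would move by $G_j^{-1}h_j$.

Let $\phi_i$ be the density of $\mathcal N(0,\rho_i^2)$, and put $\Lambda=\sum_i\phi_i$. Note that $k\phi/2\le\Lambda\le2k\phi$. For long $j$ we use the potential
$$F_j(\delta)=\mathbb E\int_0^{|\langle x,\delta\rangle|}s\,e^{-2s\Lambda(\langle x,e_j\rangle)}\,ds .$$
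Its gradient lies in $\mathrm{span}(e_j,\delta)$. The following four lemmas are proved in Section 5.

**Lemma 1 (Population Step).** *In a regular configuration, $G_j\succeq cI$, $\|G_j\|\lesssim1$ and $R_j\ge ck^{-2}$ for all $j$. For short $j$,*
$$R_j\lesssim k^{-2},\qquad\|h_j\|\lesssim k^{-2}+d_L/k+k^{-3}d_j^{-2}.$$
*For long $j$,*
$$R_j\lesssim k^{-2}+d_L/k,\qquad h_j=-\nabla F_j(\delta_j)+\tilde O(\eta/k).$$

**Lemma 2 (Potential).** *If $\|\delta\|\le1$, then $\|\nabla F_j(\delta)\|\lesssim1/k$ and $F_j(\delta)\lesssim\|\delta\|/k$. If also $\|\delta\|\ge1/k$, then*
$$2F_j(\delta)\ge\langle\nabla F_j(\delta),\delta\rangle\gtrsim\|\delta\|/k,$$
$$F_j(\delta+s)\le F_j(\delta)+\langle\nabla F_j(\delta),s\rangle+\tilde O\Big(\frac{\|s\|^2}{k\|\delta\|}\Big)\quad\text{for all }s.$$

**Lemma 3 (Fresh Batch).** *Fix a regular configuration and let $V=\mathrm{span}\{\beta_i,b_i:i\in[k]\}$. With a fresh batch of size $B\ge Kkp$, w.o.p. the estimate $b_j$ moves by*
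$$s_j=G_j^{-1}h_j+\tilde O(k^{-2})+\xi_j .$$
*Here $\xi_j\in V^\perp$ has a rotation-invariant law and $\|\xi_j\|^2\lesssim kpR_j/B$. For short $j$, $\|\xi_j\|^2\approx p/(kB)$.*

**Lemma 4 (Reused Batch).** *Suppose $\chi:=k\sqrt{p/B}\le k^{-1/2}$. W.o.p., simultaneously for all regular configurations,*
$$s_j=G_j^{-1}h_j+\tilde O\big(\chi\sqrt{R_j}+\chi^2\max_id_i\big).$$

We show by induction that all iterates are regular. Assume this up to time $t-1$, and condition on the events in Lemma 3 or Lemma 4. In case (c), set $\xi_j=0$.

**The long estimates stay in place.** In all three cases, a long estimate moves by
$$s_j=-G_j^{-1}\nabla F_j(\delta_j)+\tilde O(\sqrt\eta/k)+\xi_j,\qquad\xi_j\perp\nabla F_j(\delta_j).$$
Moreover $\|s_j\|^2\lesssim\theta/k$, where $\theta=1/k+d_L/K$.

If $d_j\ge1/k$, Lemma 2 gives $\|\nabla F_j(\delta_j)\|\approx1/k$. So, for a constant $a$, the change in $F_j$ is at most
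$$-2\ell^{-a}k^{-2}+\tilde O(k^{-2}\theta/d_j).$$
There is thus a constant $a'$ such that $F_j$ decreases by at least $\ell^{-a}k^{-2}$ whenever $d_j\ge\ell^{a'}\theta$. Otherwise the new error is $\tilde O(\theta)$, and the new potential is $\tilde O(\theta/k)$.

Let $\Phi=\max_{j\text{ long}}F_j(\delta_j)$. Lemma 2 gives $d_L\lesssim1/k+k\Phi$, so $\theta/k\lesssim k^{-2}+\Phi/K$. For a constant $a''$, the next value of $\Phi$ is therefore at most
$$\max\{\Phi-\ell^{-a}k^{-2},\ \ell^{a''}k^{-2}+\Phi/4\}\le\max\{\Phi-\ell^{-a}k^{-2},\ 2\ell^{a''}k^{-2}\}.$$
Initially $\Phi\lesssim\varepsilon/k$. Hence $d_L\lesssim\varepsilon$ up to time $t$, and $d_L\lesssim1/k$ after the first $\tilde O(k\varepsilon)$ steps. In particular,
$$d_L^{(t)}\le\eta,\qquad\sum_{t'<t}d_L^{(t')}/k\lesssim\varepsilon^2+t/k^2.\tag{5}$$

**The short estimates perform a random walk.** Fix a short $j$ and put
$$u_t=(I-P)\delta_j^{(0)}+\sum_{t'<t}\xi_j^{(t')},\qquad\gamma=k^{-2}+k^{-3}\varepsilon^{-2}.$$
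Note that $Pu_t=0$. Let $\sigma_t^2=\varepsilon^2+tp/(kB)$ in cases (a) and (b), and $\sigma_t=\varepsilon$ in case (c). The hypotheses give $T\le k^2$ and $\sigma_t^2\le2/K$.

By rotation invariance, each new increment $\xi$ satisfies, w.o.p.,
$$2|\langle u,\xi\rangle|\le2\ell\|u\|\|\xi\|/\sqrt p\le\tfrac12\|\xi\|^2+2\ell^2\|u\|^2/p,$$
where $u$ is the current sum. Since $T\ell^2/p=o(1)$, Lemma 3 gives
$$\|u_t\|\approx\sigma_t,\qquad\|u_t\|\ge0.9\|u_0\|.\tag{6}$$

Next, $t\gamma\le2\sigma_t/\sqrt K$. In cases (a) and (c) this follows from
$$t/k^2\le t^{1/3}/k\le\varepsilon/\sqrt K\qquad\text{and}\qquad tk^{-3}\varepsilon^{-2}\le\varepsilon K^{-3/2}.$$
In case (b) we have $Bt\le4p/(Kk\gamma^2)$, which says that $(t\gamma)^2\le4tp/(KkB)$.

At earlier times $d_j\ge\varepsilon/(2\ell)$, by induction. We sum the remaining parts of the steps using Lemma 1 and (5). In case (c), Lemma 4 adds $\tilde O(\varepsilon/k)$ per step, and so $\tilde O(\varepsilon/\sqrt K)$ in total. In every case,
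$$\|\delta_j^{(t)}-u_t\|\lesssim K^{-2/5}\varepsilon+\varepsilon^2+t\gamma\lesssim K^{-2/5}\sigma_t .$$
By (6), the left side is at most $\eta\|u_t\|/2$ when $C_*$ is large. Therefore
$$\frac1{\eta k}\le\frac{\varepsilon}{2\ell}\le d_j^{(t)}\le2\|u_t\|\le\eta,\qquad\|P\delta_j^{(t)}\|\le\eta\, d_j^{(t)}.$$
With (5), this closes the induction. The exponents do not grow with $t$, since they all come from Lemmas 1–4. ∎

## 5 Proofs of Technical Lemmas

### 5.1 Gaps between the Predictions

Write $Y_i=\langle x,b_i\rangle$ and
$$w(y)=\frac{\ell^3}{k\phi(y)}.$$
The first lemma shows that the long estimates alone leave no gap much wider than $w$.

**Lemma 5 (No Large Gaps).** *Fix a regular configuration. W.o.p., every $y$ with $|y|\le\ell$ and $w(y)\le1$ is within $w(y)$ of some $Y_i$.*

*Proof.* We choose long indices greedily. Suppose that $q<k/4$ have been chosen, and let $\Pi$ project onto the span of their estimates. Then $\sum_i\|\Pi e_i\|^2\le q$, and each chosen index contributes at least $1-\eta^2$. At least $q$ long indices remain, so one of them has $\|\Pi e_i\|\le\eta$ and $\|\Pi b_i\|\le2\eta$. We choose it next.

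Along this sequence, each $Y_i$ has standard deviation $1+O(\eta)$ given its predecessors. The conditional means are all at most $2\eta\ell$ in absolute value, w.o.p. Fix $y$ with $|y|\le\ell$ and $w(y)\le2$. While the means are this small, each $Y_i$ falls within $w(y)/2$ of $y$ with conditional probability at least $cw(y)\phi(y)=c\ell^3/k$. The probability that all $k/4$ miss is negligible. A union bound over a grid of mesh $1/k$ finishes the proof. ∎

The second lemma shows that the probability of a gap is insensitive to small shifts, although $k$ variables move at once.

**Lemma 6 (Gap Probabilities).** *Let $\mathcal I\subset[k]$, and let $Y_0$ and $(Y_i)_{i\in\mathcal I}$ be jointly Gaussian, with means $\mu_0,\mu_i$ and $\mathrm{Var}\,Y_0\le1$. Suppose that, for some $\zeta\le\ell^{-8}$,*
$$|\mu_i|\le\zeta,\qquad|\mathrm{Cov}(Y_i,Y_{i'})-\rho_i^2\mathbf 1_{i=i'}|\le\zeta\qquad(i,i'\in\mathcal I).$$
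*Let $J=[y-s,y+s]$ with $|y|\le\ell$ and $s\le\min\{w(y),1/\ell\}$. Let $f$ be 1-Lipschitz with $|f|\le\ell$, and put*
$$Q=\mathbb E\big[f(Y_0)\mathbf 1\{Y_i\notin J\text{ for all }i\in\mathcal I\}\big].$$

*(a) If the means change within this range and the covariance is fixed, then $Q$ changes by at most $|\Delta\mu_0|+\tilde O(\max_{i\in\mathcal I}|\Delta\mu_i|)$.*

*(b) With $\pi_i=\mathbb P(Y_i\in J)$, up to a negligible term,*
$$\Big|Q-\mathbb Ef(Y_0)\prod_{i\in\mathcal I}(1-\pi_i)\Big|\lesssim\zeta+\frac1k\sum_{i\in\mathcal I}|\mathrm{Cov}(Y_0,Y_i)| .$$

*Proof.* Clearly $Q$ is 1-Lipschitz in $\mu_0$. For $0\le a\le2\ell$, say that a system has *level $a$* if $|\mu_i|\le(a+1)\ell^{-5}$ for $i\in\mathcal I$ and its covariance errors are at most $(a+1)\ell^{-8}$. At any level:

- On $J$, the density $p_i$ of $Y_i$ satisfies $p_i\le C\phi(y)$ and $|\partial_{\mu_i}p_i|\le C\ell\phi(y)$. In particular, $\pi_i\le C\ell^3/k$.
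- The regression coefficient on $Y_i$ is $O(\ell^{-7})$ for another $Y_{i'}$, and $O(1)$ for $Y_0$.
- Conditioning on $Y_i=z$ with $|z|\le2\ell$, and deleting $i$, raises the level by at most one.

Let $D_a$ be the largest Lipschitz constant of $Q$ in $(\mu_i)_{i\in\mathcal I}$, for the sup norm, among systems of level $a$. Bounded densities give $D_a\le C\ell k$. With a superscript $z$ denoting conditioning on $Y_i=z$,
$$Q_{\mathcal I}=Q_{\mathcal I\setminus i}-\int_Jp_i(z)\,Q^z_{\mathcal I\setminus i}\,dz.\tag{7}$$
The first term does not depend on $\mu_i$. Changing one mean at a time, and using $ks\phi(y)\le\ell^3$, gives
$$D_a\le C\ell^3(\ell^2+\ell^{-7}D_{a+1})\le C\ell^5+\tfrac12D_{a+1}.$$
Iterating $\lceil\log_2k\rceil$ times shows that $D_0,D_1\le C\ell^5$. This proves (a).

For (b), note that $Q_{\mathcal I\setminus i}$ is the average of $Q^{z'}_{\mathcal I\setminus i}$ over $z'=Y_i$. For $|z|,|z'|\le2\ell$, the bound on $D_1$ gives
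$$|Q^z_{\mathcal I\setminus i}-Q^{z'}_{\mathcal I\setminus i}|\lesssim\zeta+|\mathrm{Cov}(Y_0,Y_i)|.$$
By (7), $Q_{\mathcal I}$ differs from $(1-\pi_i)Q_{\mathcal I\setminus i}$ by at most $\pi_i$ times this amount, plus a negligible term. Now remove the indices one at a time. ∎

### 5.2 Proof of Lemma 1

Each of $G_j,h_j,R_j$ is a sum over the source model $m$ of an expectation with $y=\langle x,\beta_m\rangle$. Write $h_{mj}$ for the terms of $h_j$.

A sample labeled $j$ has $|r_j|\le|r_m|=|\langle x,\delta_m\rangle|$. By Lemma 5, at negligible cost we may restrict every expectation to
$$|y|\le\ell,\qquad|r_j|\le w_m(y):=\min\{w(y),\ell d_m\}.\tag{8}$$
All integrals in $y$ below are over $[-\ell,\ell]$. We use three facts repeatedly:
$$\phi\, w\lesssim1/k,\qquad\phi_i\le2\phi,\qquad\phi_i\le C\phi^4\ \text{ for short }i .$$
The last one is where the two lengths matter.

For distinct $m,j,i$, the covariance of $(y,Y_j,Y_i)$ is within $O(\eta)$ of $\mathrm{diag}(\rho_m^2,\rho_j^2,\rho_i^2)$. So on (8), the density $\psi$ of $(y,r_j)$ satisfies
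$$\psi+|\partial_{r_j}\psi|\lesssim\phi_m(y)\phi_j(y).\tag{9}$$
If also $|r_i|\le|r_j|$, the density of $(y,r_j,r_i)$ is at most $C\phi(y)^3$.

**Upper bounds on $G_j$ and $R_j$.** By (9),
$$k\,\mathbb E\mathbf 1_j\lesssim1+\sum_{m\ne j}\int\phi_m\phi_jw\lesssim1 .$$
Hence $\|G_j\|\lesssim1$.

A source $m\ne j$ contributes $\tilde O(\int\phi_m\phi_jw_m^3)$ to $R_j$, and
$$\int\phi_m\phi_jw_m^3\lesssim\begin{cases}k^{-3}&\text{if $m$ or $j$ is short},\\ d_mk^{-2}&\text{always}.\end{cases}\tag{10}$$
The source $j$ contributes at most $\int\phi_jw_j^2$. This is $\tilde O(k^{-2})$ for short $j$ and $\tilde O(d_j/k)$ for long $j$.

**Lower bounds on $G_j$ and $R_j$.** Let $m\ne j$ be short, and let $c_0$ be a small constant. The event $c_0/(2k)\le|r_j|\le c_0/k$ has probability at least $c/k$. Given $r_j$, the residual $r_m$ has standard deviation at least $d_m/2\ge1/k$, by regularity. Every other residual has standard deviation at least $1/4$. A union bound shows that the label is $j$ with conditional probability at least $0.9$. Summing over $m$ gives $R_j\ge ck^{-2}$.

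The lines spanned by the vectors $\beta_m-b_j$ make angles above $35^\circ$ with each other. A unit vector $u$ is thus within $1/4$ of at most one of them. For every other short $m$, we have $|\langle x,u\rangle|\ge1/20$ with probability at least $0.8$, given $r_j$. Summing over $m$ gives $u^\top G_ju\ge c$.

To bound $h_{mj}$, fix a unit vector $u$. Put $Y_0=\langle x,u\rangle$ and let $f$ clip to $[-\ell,\ell]$. Up to a negligible term, $\langle u,h_{mj}\rangle$ is the expectation of $f(Y_0)r_j\mathbf 1_j$ over (8).

**Samples from other models.** We claim that for $m\ne j$,
$$\|h_{mj}\|\lesssim k^{-3}+d_mk^{-2}\mathbf 1\{m\text{ long}\}.\tag{11}$$
Choose a unit vector $v\perp\beta_m,b_j$ with $\delta_m\in\mathrm{span}(\beta_m,b_j,v)$. Then $z=\langle x,v\rangle$ is independent of $(y,r_j)$, and we may assume $|z|\le\ell$. We have
$$r_m=\alpha_1y+\alpha_2r_j+\alpha_3z,\qquad|\alpha_1|,|\alpha_2|,|\alpha_3|\le Cd_m .$$
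If $m$ is short, regularity gives $|\alpha_3|\ge d_m/2$. Label $j$ is defined by the constraints $|r_j|\le|r_i|$. We modify these constraints twice, and then use the cancellation.

*Step 1.* Drop the constraints for those $i\notin\{m,j\}$ with $|\langle v,e_i\rangle|>\ell^{-10}$. There are at most $\ell^{20}$ of them. Each costs $\tilde O(\int\phi^3w^3)=\tilde O(k^{-3})$. Let $\mathcal I$ be the set of remaining indices outside $\{m,j\}$.

*Step 2.* Replace $|r_j|\le|r_m|$ by $|r_j|\le|\bar r|$, where $\bar r=\alpha_1y+\alpha_3z$. The two constraints differ only if $|\bar r|\le2w(y)$ and $\big||r_j|-|\bar r|\big|\le Cd_mw(y)$. The cost is
$$\tilde O\Big(\int\phi_m\phi_j\,d_mw^2\,\mathbb P(|\bar r|\le2w\mid y)\Big).$$
This is always $\tilde O(d_mk^{-2})$. For short $m$ the probability is at most $Cw/d_m$, so the cost is $\tilde O(k^{-3})$.

*Step 3.* Given $(y,z)$, the range of $r_j$ is now symmetric about zero. Condition on $(y,z)$ and $r_j=r$. Lemma 6 applies to $\mathcal I$ with $J=[y-|r|,y+|r|]$; call the resulting value $Q(r)$. The values $r$ and $-r$ give the same interval and the same conditional covariance, and their conditional means differ by $O(|r|)$. So $|Q(r)-Q(-r)|\lesssim|r|$. With (9),
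$$|r\psi(y,r)Q(r)-r\psi(y,-r)Q(-r)|\lesssim r^2\phi_m(y)\phi_j(y).$$
Integrating and using (10) proves (11). Summing over $m$ gives
$$\Big\|\sum_{m\ne j}h_{mj}\Big\|\lesssim k^{-2}+d_L/k\lesssim\eta/k.\tag{12}$$

**Own samples of a short model.** Condition on $(y,r_j)$, where $r_j=-\langle x,\delta_j\rangle$. By regularity, each $b_i$ with $i\ne j$ has projection $O(\eta)$ onto $\mathrm{span}(e_j,\delta_j)$. So Lemma 6 applies with $\mathcal I=[k]\setminus\{j\}$.

The density of $(y,r_j)$ is at most $C\phi_j(y)/d_j$, and its derivative in $r_j$ is at most $C\phi_j(y)/d_j^2$ in absolute value. The conditional means change at rate $O(1/d_j)$ in $r_j$. Pairing $r$ with $-r$ as in Step 3 gives
$$\|h_{jj}\|\lesssim d_j^{-2}\int\phi_jw^3\lesssim k^{-3}d_j^{-2}.$$

**Own samples of a long model.** Choose a unit vector $v\perp e_j$ with $\delta_j\in\mathrm{span}(e_j,v)$. Drop the constraints for the at most $\eta^{-2}$ indices with $|\langle v,e_i\rangle|>\eta$. Each costs $\tilde O(\int\phi^2w^2)=\tilde O(k^{-2})$. The total is $\tilde O(\eta/k)$, since $k\ge\eta^{-3}$.

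Condition on $y$ and $z=\langle x,v\rangle$, with $|z|\le\ell$. This determines $r_j$. Lemma 6(b) applies to the remaining indices with $\zeta=O(\ell\eta)$. Conditionally,
$$\frac1k\sum_i|\mathrm{Cov}(Y_0,Y_i)|\le k^{-1/2}+\eta,\qquad\pi_i=2|r_j|\phi_i(y)\big(1+\tilde O(\eta)\big)\lesssim1/k .$$
It follows that
$$Q=\mathbb E[f(Y_0)\mid y,z]\;e^{-2|r_j|\Lambda(y)}+\tilde O(\eta).$$
Multiply by $r_j$ and integrate over (8). The error is $\tilde O(\eta\int\phi w)=\tilde O(\eta/k)$. In the main term, the truncations can be removed at negligible cost because $2w\Lambda\ge\ell^3$. What remains is $-\langle u,\nabla F_j(\delta_j)\rangle$. With (12), this proves the lemma. ∎

### 5.3 Proof of Lemma 2

Write $d=\|\delta\|$, $y=\langle x,e_j\rangle$ and $r=\langle x,\delta\rangle=\alpha y+\sigma z$. Here $z$ is standard normal and independent of $y$, and $\sigma\ge0$. Then
$$\nabla F_j(\delta)=\mathbb E\big[x\,r\,e^{-2\Lambda(y)|r|}\big].$$
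We have $|r|e^{-2\Lambda|r|}\le1/\Lambda$ and $\int_{-\ell}^\ell\phi/\Lambda\le4\ell/k$. So the gradient is $\tilde O(1/k)$, and $F_j(\delta)\lesssim d/k$.

Now let $d\ge1/k$. The inequality $2F_j\ge\mathbb E[r^2e^{-2\Lambda|r|}]=\langle\nabla F_j,\delta\rangle$ is immediate from the definition. Choose $y_0\in[1,\ell/3]$ with $\phi(y_0)=1/(\ell kd)$. Consider the event that $y\in[y_0,y_0+1]$, $|z|\in[1,2]$ and $\alpha z\ge0$. It has probability $\gtrsim1/(kd)$. On it, $d\le|r|\le\ell d$ and $\Lambda(y)|r|\le2$. Hence $\langle\nabla F_j,\delta\rangle\gtrsim d/k$.

The inner integral defining $F_j$ is a concave function of $r^2$. Therefore
$$F_j(\delta+s)\le F_j(\delta)+\langle\nabla F_j(\delta),s\rangle+\tfrac12\mathbb E\big[\langle x,s\rangle^2e^{-2\Lambda|r|}\big].$$
It remains to show that $\mathbb Ee^{-2\Lambda|r|}\lesssim1/(kd)$, and we may assume $|y|,|z|\le\ell$.

If $\sigma\ge d/\ell^2$, integrating in $z$ gives at most $1/(\sigma\Lambda(y))$, which suffices. Otherwise $|\alpha|\ge d/2$. On $|y|\le1$ we have $\Lambda\ge ck$, and integrating in $y$ gives $C/(kd)$. On $|y|\ge1$ we have $|r|\ge d/4$, so the integrand is at most $2/(d\Lambda(y))$. ∎

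### 5.4 Proof of Lemma 3

We omit the index $j$. Put $\nu=k/B\le1/(Kp)$. Let the cluster have $N$ samples and residual vector $r$. Let $X$ and $Z$ hold their coordinates in $V$ and $V^\perp$.

Labels and residuals do not depend on the coordinates in $V^\perp$. Given $(X,r)$, the matrix $Z$ is therefore standard Gaussian, with $p'\ge p-2k$ columns. For the same reason $h\in V$, and $G$ acts on $V^\perp$ as the scalar $k\,\mathbb E\mathbf 1_j$.

By Lemmas 1 and 2, $ck^{-2}\le R\lesssim1/k$ and $\|h\|\lesssim1/k$. Since $\nu\le k^{-4}$, Bernstein's inequality applied entry by entry gives $\nu N\approx1$, $\nu\|r\|^2\approx R$, and
$$\|\nu X^\top X-G|_V\|\lesssim k\sqrt\nu\le1/k,\qquad\|\nu X^\top r-h\|\lesssim\sqrt{k\nu R}\lesssim k^{-2}.\tag{13}$$

Let $\Pi$ project onto the orthogonal complement of the columns of $Z$. The normal equations give $s=s_V+\xi$, with
$$s_V=(X^\top\Pi X)^{-1}X^\top\Pi r,\qquad\xi=(Z^\top Z)^{-1}Z^\top(r-Xs_V).$$
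The law of $\xi$ is rotation invariant because that of $Z$ is.

The projection $\Pi$ is uniformly random, of rank $N-p'\ge3N/4$. For fixed vectors $a,a'$, concentration on the sphere gives
$$a^\top\Pi a'=(1-p'/N)\langle a,a'\rangle+\tilde O(\|a\|\|a'\|/\sqrt N).$$
Apply this to $r$ and the columns of $X$. Then (13) still holds with $\Pi/(1-p'/N)$ inserted, and so $s_V=G^{-1}h+\tilde O(k^{-2})$.

All singular values of $Z$ are of order $\sqrt N$. On the span of $r$ and the columns of $X$, which has dimension at most $2k+1$, the map $Z^\top$ multiplies norms by a factor of order $\sqrt p$. Hence
$$\|\xi\|^2\approx p\nu\cdot\nu\|r-Xs_V\|^2 .$$
Finally, $\nu\|Xs_V\|^2\lesssim\|s_V\|^2\lesssim k^{-2}$, which gives the upper bound. For short $j$, Lemma 1 and regularity give $\|s_V\|\lesssim\eta/k$. In that case $\nu\|r-Xs_V\|^2\approx R\approx k^{-2}$. ∎

### 5.5 Proof of Lemma 4

Put $d=\max_id_i$. For a unit vector $u$, call a sample with label $j$ *typical* if $|\langle x,u\rangle|\le\ell$ and $|r_j|\le\ell d$. Let $g$ equal $\langle x,u\rangle^2$ or $\langle x,u\rangle r_j$ on typical samples, and zero elsewhere.

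The level sets of $g$, and the set of atypical samples with label $j$, are defined by $O(k)$ polynomial inequalities of bounded degree in $O(kp)$ parameters. By Lemma 9, uniformly over these sets $S$,
$$|k\hat{\mathbb P}(S)-k\mathbb P(S)|\lesssim\chi\sqrt{k\mathbb P(S)}+\chi^2.\tag{14}$$
Integrate over the levels, using $\mathbb P(|g|>a)\le\min\{1,\mathbb Eg^2/a^2\}$. The deviation of $k\hat{\mathbb E}g$ is $\tilde O(\chi)$ for the first choice of $g$, and $\tilde O(\chi\sqrt{R_j}+\chi^2d)$ for the second.

The atypical set has negligible probability, so by (14) it contains $\tilde O(kp)$ samples. The Gaussian singular value bound and a union bound show that every set of $q$ samples has $\|\sum x_ix_i^\top\|\lesssim p+q$. Over the atypical samples we thus have $\sum\langle x,u\rangle^2\lesssim kp$. A sample of model $m$ with label $j$ has $|r_j|\le|\langle x,\delta_m\rangle|$, so splitting by model also gives $\sum r_j^2\lesssim kp\,d^2$.

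By Cauchy–Schwarz, these samples add $\tilde O(\chi^2)$ and $\tilde O(\chi^2d)$ to the two deviations. The empirical versions of $G_j$ and $h_j$ therefore satisfy
$$\|\hat G_j-G_j\|\lesssim\chi,\qquad\|\hat h_j-h_j\|\lesssim\chi\sqrt{R_j}+\chi^2d .$$
Since $s_j=\hat G_j^{-1}\hat h_j$, $G_j\succeq cI$ and $\|h_j\|\lesssim\sqrt{R_j}$, the lemma follows. ∎

## 6 Auxiliary Results

**Lemma 7 (Robust Tensor Power Method, [AGHKT14, Theorem 5.1]).** *Let a symmetric tensor be within $\vartheta$ of $\sum_{j\le k}\lambda_jo_j^{\otimes3}$ in operator norm, where the $o_j$ are orthonormal, $\lambda_j>0$ and $\vartheta\le c\min_j\lambda_j/k$. Use $\mathrm{poly}(k)\log n$ restarts and at least $C(\log k+\log\log(\max_j\lambda_j/\vartheta))$ power iterations. With probability $1-1/n$, after a permutation, $|\hat\lambda_j-\lambda_j|\le5\vartheta$ and $\|\hat o_j-o_j\|\le8\vartheta/\lambda_j$ for all $j$.*

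**Lemma 8 (Weighted Covariances).** *Let $(g_i,v_i)_{i\le N}$ be i.i.d., with $v_i\sim\mathcal N(0,I_q)$ and $q\le N\le n$. Let $g_i$ be a product of at most four variables of bounded sub-Gaussian norm. Then w.o.p.*
$$\Big\|\frac1N\sum_ig_iv_iv_i^\top-\mathbb E\,g_1v_1v_1^\top\Big\|\lesssim\sqrt{q/N}.$$

*Proof.* Truncating $g_i$ at $\ell^4$ has a negligible effect. Each quadratic form is then sub-exponential with norm $O(\ell^4)$. Apply Bernstein's inequality on a $1/4$-net of the sphere. ∎

**Lemma 9 (Uniform Deviations, [GJ95] and [BBL05, Theorem 5.1]).** *Consider a class of sets defined by a fixed Boolean formula in $s\ge2$ polynomial inequalities of bounded degree, with $D$ real parameters. Its VC dimension is $O(D\log s)$. Consequently, if $s$ is polynomial in $n$, the empirical measure of $B\le n$ samples satisfies, w.o.p. and uniformly over the class,*
$$|\hat{\mathbb P}(S)-\mathbb P(S)|\lesssim\sqrt{\mathbb P(S)D/B}+D/B .$$
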